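# An efficient approximation scheme with resource augmentation for the min max multi-trip drone location arc routing problem in the plane

Claude

*Autonomous unpublished manuscript*

**Keywords:** Drones; Location arc routing; Multi-trip; Length constraints; Approximation scheme; Dynamic programming

## Abstract

In the Min Max Multi-Trip drone Location Arc Routing Problem (MM-MT-dLARP), $P$ trucks take drones to launching points that have to be chosen. The drones inspect a set of lines in the Euclidean plane in flights of cost at most $L$, and the makespan is minimized. For the discrete version of the problem, we give a deterministic algorithm whose makespan is at most $1+\varepsilon$ times the optimum. It uses flights of cost at most $(1+\varepsilon)L$ and at most $\lfloor\varepsilon P\rfloor$ auxiliary trucks, which may share launching points. Its running time is $f(\varepsilon)$ times a polynomial of fixed degree, for arbitrary numbers of trucks, launching points and flights. Unless $\mathsf P=\mathsf{NP}$, none of the three relaxations can be removed. The result extends to the continuous problem when the lines consist of non-overlapping segments with integer coordinates. The running time then also depends polynomially on the largest coordinate and on the ratio of the total service cost to $L$. The main tool is an inequality showing that the crossings of a set of routes with a line cannot be hard to describe at many scales.

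## 1. Introduction

Inspecting a power grid or a pipeline with drones is an arc routing task. Since a drone may join or abandon a line anywhere, the resulting problems are continuous. Campbell et al. (2018) introduced them, and Campbell et al. (2021) considered fleets with limited range.

Corberán et al. (2025) added ground support and location decisions. In their *Min Max Multi-Trip drone Location Arc Routing Problem* (MM-MT-dLARP), each of $P$ trucks drives to a different launching point, and its drone makes several flights of cost at most $L$ from there. Allowing only finitely many entry points on each line gives a discrete problem, the MM-MT-LARP. They solved small discrete instances by branch and cut and treated larger ones with a matheuristic. We know of no published algorithm with a performance guarantee for either problem.

Guarantees are known for simpler problems. Frederickson et al. (1978) obtained constant factors for min-max salesman and postman problems, and Xu et al. (2012) for a min-max location routing problem without a range limit. Becker and Paul (2019) gave approximation schemes for a single depot on trees. For drones with limited range, one base and collinear segments, Díaz-Báñez et al. (2026) proved NP-hardness and gave a constant-factor algorithm.

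In the plane, the traveling salesman problem has approximation schemes (Arora, 1998; Mitchell, 1999). Monroe and Mount (2021) extended Arora's scheme to the min-max objective with a fixed number of salesmen. They asked whether the time can be made polynomial in that number as well. The closest work to ours is that of Sitters (2025), who gave a scheme with running time $n^{f(\varepsilon)\log\log n}$ for capacitated vehicle routing. From it we take three ideas: grouping tours into a bounded number of types, representing the paths of one type by a flow with connected support, and repairing approximate flows at the end.

Our contributions are as follows.

- We give an approximation scheme for the planar MM-MT-LARP, with slightly more range and slightly more trucks, in which the degree of the polynomial does not depend on $\varepsilon$ (Theorem 1). Each relaxation is necessary unless $\mathsf P=\mathsf{NP}$ (Proposition 1).
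- With one depot and no range limit, no extra resources are needed. This answers the question of Monroe and Mount with a polynomial of fixed degree, and also for required edges (Corollary 1).
- We extend the scheme to the continuous problem for non-overlapping segments with integer coordinates, in pseudo-polynomial time (Theorem 3).

The main difficulty is that a square in a recursive dissection may be crossed by arbitrarily many flights. Recording their crossings at the usual accuracy puts $1/\varepsilon$ in the exponent of the running time. Propositions 5 and 6 show that, on average over the levels of the dissection, an arbitrarily small multiple of $\log n$ bits is enough. The results are theoretical, as the function $f$ is enormous.

Section 2 defines the problem and states the main theorem. Section 3 solves an auxiliary problem with a bounded number of path types. Sections 4 and 5 treat the MM-MT-LARP and the MM-MT-dLARP, respectively, and Section 6 concludes.

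## 2. The Min Max Multi-Trip Location Arc Routing problem in the plane

An instance $I$ has a set $E_R$ of required edges with rational endpoints in the plane. Let $|e|$ be the distance between the endpoints of $e$. Servicing $e$, in either direction, costs $c_e\ge|e|$. An edge may stand for a curved line, and a loop of cost zero stands for a point to be visited. Deadheading between two points costs their Euclidean distance. A *walk* is a sequence of services and deadheads. Replacing a service by a deadhead never increases its cost.

We are also given a set $\mathcal D$ of launching points, which may coincide, arbitrary truck costs $c_{0d}\ge0$, an integer $P\le|\mathcal D|$ and a range $L$. A solution sends at most $P$ trucks to different elements of $\mathcal D$. A truck at $d$ receives any number of *flights*, which are closed walks from $d$ of cost at most $L$. Each required edge is serviced once. The time of the truck is $2c_{0d}$ plus the cost of its flights, and the *makespan* is the largest time. We write $T^*$ for the optimal makespan and $|I|$ for the encoding length.

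An *$\varepsilon$-relaxed solution* may have flights of cost up to $(1+\varepsilon)L$. It may also use up to $\lfloor\varepsilon P\rfloor$ *auxiliary* trucks, which are allowed to share launching points. Their times count in the makespan.

Throughout, $f$ denotes computable functions, logarithms are binary, and the constants in $O(\cdot)$ are absolute unless a subscript says otherwise. As usual for Euclidean problems, we treat arithmetic with square roots as exact. We often use the bound $(\log N)^a\le f(a)N$.

**Theorem 1.** *There is a deterministic algorithm that, given a feasible instance and $\varepsilon\in(0,1)$, finds an $\varepsilon$-relaxed solution of makespan at most $(1+\varepsilon)T^*$ in time $f(\varepsilon)|I|^{O(1)}$. On instances where $\mathcal D$ has diameter at most $\min\{L,T^*\}/\varepsilon$, this can be done without auxiliary trucks.*

The proof occupies Sections 3 and 4.

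**Corollary 1.** *(a) The guarantee of Theorem 1 can be obtained without auxiliary trucks in time $f(\varepsilon,P)|I|^{O(1)}$.*

*(b) The min-max multiple traveling salesman and rural postman problems in the Euclidean plane, with one depot and any number of vehicles, have a $(1+\varepsilon)$-approximation running in time $f(\varepsilon)|I|^{O(1)}$.*

**Proof.** For (a), decrease $\varepsilon$ below $1/P$. For (b), take $P$ copies of the depot as launching points, zero truck costs and a large $L$. Then concatenate the flights of each truck. ♦

### 2.1. The three relaxations are necessary

**Proposition 1.** *Unless $\mathsf P=\mathsf{NP}$, there is an $\varepsilon>0$ for which no polynomial algorithm gives the guarantee of Theorem 1 on all feasible instances together with any one of the following: (a) makespan at most $T^*$; (b) flights of cost at most $L$; (c) no auxiliary trucks.*

**Proof.** (a) With $P=1$ and $L$ large, the algorithm would solve the Euclidean traveling salesman problem, which is NP-hard (Papadimitriou, 1977).

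(b) Take a Partition instance with numbers $w_1,\dots,w_r\le W$ of sum $2W$. Place loops with these service costs at distance $10W$ from a single launching point. Let $P=1$, $c_{0d}=0$ and $L=21W$. The optimum is $42W$ if an equal partition exists, and at least $62W$ otherwise.

(c) For some constant $\rho>1$, it is NP-hard to distinguish whether $P$ out of a given set of suppliers in the plane can cover given clients within radius $1$, or cannot do so within radius $\rho$ (Feder and Greene, 1988). Take the suppliers as launching points, the clients as loops of cost zero, $L=2$ and $\varepsilon<\rho-1$. ♦

### 2.2. Results used from the literature

1. For every $\gamma>0$ and finite set $V$ in the plane, a $(1+\gamma)$-*spanner* of total length $O_\gamma(\mathrm{MST}(V))$ can be computed in polynomial time. This is a graph on $V$ whose distances are at most $1+\gamma$ times the Euclidean ones (see Narasimhan and Smid, 2007).
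2. An integer linear program with $r$ variables can be solved in time $f(r)$ times a fixed polynomial in its encoding length (Lenstra, 1983).
3. A fractional assignment of jobs to machines can be rounded within its support so that each load grows by at most the size of the largest job (Shmoys and Tardos, 1993).

## 3. The colored paths problem

This problem is a variant of the general $m$-paths problem of Sitters (2025), with required edges and one cost budget per type. There are $q$ *colors*. Color $i$ has terminals $a_i,b_i$, an integer $m_i\ge1$, a budget $B_i\le m_i$ and a set $A_i\subseteq E_R$ of permitted edges. All the points lie in a set of diameter at most $1$.

A *routing* has $m_i$ walks from $a_i$ to $b_i$ for each $i$. It services every required edge once, with a color for which that edge is permitted. The cost of a color is the total cost of its walks. In this section $n=|E_R|+\sum_i m_i$.

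**Theorem 2.** *Let $\gamma\in(0,1)$. If some routing has cost at most $B_i$ for every color $i$, then a routing with costs at most $B_i+\gamma m_i$ can be found deterministically in time $f(q,\gamma)n^{O(1)}$.*

### 3.1. Reduction to a short graph

**Proposition 2.** *Theorem 2 follows from this statement.*

*$(\ast)$ Suppose that the service costs are integers and the coordinates are integers in $[0,U)$, where $U$ is a power of two. Let $B=U\sum_i m_i$. If some routing has costs $C_i$ with $\sum_iC_i\le2B$, then in time $f(q,\gamma)(nU)^{O(1)}$ we can list routings, one of which has costs at most $C_i+\gamma B$.*

**Proof.** Order the colors so that $m_1\ge\dots\ge m_q$, and let $K=\lceil6q/\gamma\rceil$. Split them into groups by cutting wherever $m_i>Km_{i+1}$. Give each edge $e$ to the group of its first permitted color $i(e)$.

Each group can service its own edges with budgets $B_i+\gamma m_i/2$. To see this, keep its walks from the given routing and deadhead the edges of other groups. Every missing edge was serviced by a later group. For each color $i$ of the group and each walk of a later group, add a closed detour from $a_i$ that follows that walk and services its edges with $i(e)=i$. The detours for a later color $l$ cost at most $3m_l$. Their total is at most $3qm_i/K\le\gamma m_i/2$.

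We now treat each group separately. If $m$ is the sum of its numbers $m_i$, then $m\le qK^qm_i$ for each of its colors. Let $\gamma'=\gamma/(8qK^q)$, and let $U$ be the least power of two above $7n/\gamma'$. Scale by $U/2$, translate the points into $[0,U/2]^2$ and round them to integer points. Replace each scaled cost $c_e$ by $\lceil c_e\rceil+2$.

Transferring a routing to the rounded instance adds at most $5n$, so its total cost is at most $2mU$. Transferring back adds at most $2n$. Applying $(\ast)$ with $\gamma'$ therefore loses at most $2\gamma'mU$ per color. In the original units this is $4\gamma'm\le\gamma m_i/2$. ♦

The rest of the section proves $(\ast)$. Let $V$ consist of the terminals and the endpoints of the required edges. The given routing covers $V$ with at most $q$ components, so $\mathrm{MST}(V)=O(qB)$.

Following Rao and Smith (1998), we work on a spanner. Let $G$ consist of the required edges and a $(1+\gamma/4)$-spanner of $V$, all drawn as segments. Its total length satisfies $|G|=O_{q,\gamma}(B)$.

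An *assignment* $x$ gives a number of traversals for each edge, color and direction. For a spanner edge these numbers are at most $3B$. A required edge has exactly one traversal, with a permitted color. Let $c(x_i)$ be the cost of color $i$, and put

$$\partial x_i=\sum_{\text{traversals }u\to v\text{ of color }i}(\delta_v-\delta_u),\qquad \zeta_i=m_i(\delta_{b_i}-\delta_{a_i}),$$

where $\delta_v$ is a unit mass at $v$. Moving the deadheads of the given routing onto the spanner yields a *reference assignment* $x^*$ with

$$\partial x_i^*=\zeta_i,\qquad c(x_i^*)\le C_i+\gamma B/2,\qquad \sum_i c(x_i^*)\le3B.$$

For a finitely supported signed measure $\sigma$ of total mass zero, let $\|\sigma\|$ be the minimum cost of transporting its positive part to its negative part. This is a norm, computable by linear programming. If $\sigma$ is integral, it has an integral optimal transport.

**Proposition 3.** *Let $W$ be a set of segments of total length $|W|$, and identify the vertices that are connected through $W$. Suppose that, for each $i$, the support of $x_i$ together with $a_i$ and $b_i$ is then connected. Then $x$ can be turned into a routing with costs at most $c(x_i)+\|\partial x_i-\zeta_i\|+2|W|$.*

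**Proof.** Add deadheads along an integral transport so that the imbalance of color $i$ becomes $\zeta_i$. Add $W$ in both directions, and add $m_i$ artificial arcs from $b_i$ to $a_i$. The component of $a_i$ is Eulerian and contains all of $x_i$. Deleting the artificial arcs from an Euler tour gives the $m_i$ walks. ♦

### 3.2. The dissection and connectivity

Let $\eta<1$ be a small power of two, to be chosen in terms of $q$ and $\gamma$. Let $h=1+\log U$. The *grid lines* are the vertical lines with abscissa in $\mathbb Z+\frac12$ and the horizontal lines with ordinate in $\mathbb Z+\frac1{4U}$. No edge of $G$ passes through a crossing of two grid lines, and an edge $e$ crosses at most $\sqrt2|e|$ grid lines.

Choose $(u_1,u_2)$ uniformly in $\{0,\dots,U-1\}^2$. The *root* is the square of side $2U$, bounded by grid lines, whose lower left integer point is $(-u_1,-u_2)$. Divide it recursively into quarters down to side $1$. From now on, "square" refers to this dissection, and a square of side $2^j$ has *level* $j$. A grid line crossed by $G$ bounds squares of level $j<h$ with probability $2^{-j}$, and never bounds the root.

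The *level* $j(e)$ of an edge is the least $j\ge0$ with $\eta2^j\ge|e|$, capped at $h$. It does not depend on the shift. Edges of level $0$ are loops, and every other edge satisfies

$$|e|>\eta2^{j(e)-1}.\tag{1}$$

Fix one endpoint of each edge $e$. The *home* of $e$ is the square of level $j(e)$ containing this endpoint. The edge is *cut* if it leaves its home, which happens with probability at most $\sqrt2\eta$. Let $G_Q$ be the set of edges whose homes are contained in $Q$.

Consider the equivalence relation on $V$ generated by three rules. Its equivalence classes will simply be called *classes*.

- **(R1)** An endpoint of $e$ and an endpoint of $e'$ are equivalent if they lie in a common square of side at most $\eta\min\{|e|,|e'|\}$.
- **(R2)** The endpoints of a cut edge are equivalent.
- **(R3)** If two edges of level at most $j$ cross the same side of a square of level $j$, at points at most $\eta2^j$ apart, then all their endpoints are equivalent.

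The way we pay for (R3) follows the sparsity-sensitive patching of Kisfaludi-Bak et al. (2021).

**Proposition 4.** *(a) We can compute a set $W$ of segments that connects every two equivalent vertices and satisfies $\mathbb E|W|=O(\eta|G|)$.*

*(b) For each square $Q$, only $O(\eta^{-4})$ classes meet an edge with home $Q$ or meet both $G_Q$ and $G\setminus G_Q$.*

**Proof.** (a) Represent each square by its lower left integer point. From each endpoint of each edge $e$, draw a path through the representatives of the successive squares that contain it and have side at most $\eta|e|$. These paths realize (R1) and have total length $O(\eta|G|)$. Add all the cut edges, whose expected length is $O(\eta|G|)$.

Finally, consider two consecutive crossings of $G$ with a grid line, at distance $r$ from each other. Join them if the line bounds squares of a level $j$ with $\eta2^j\ge r$. This has probability at most $\eta/r$, so its expected cost is at most $\eta$. There are at most $\sqrt2|G|$ crossings. The two edges in (R3) are cut, and these segments join them.

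(b) Let $Q$ have level $j$ and side $s$. Call a vertex *special* if it is an endpoint of an edge of level at most $j$ that crosses the boundary of $Q$, or if it lies in $Q$ and is an endpoint of an edge of level at least $j$.

By (R3), vertices of the first sort lie in $O(1/\eta)$ classes. By (1) and (R1), two vertices of the second sort are equivalent if they share a square of side at most $\eta^2s/2$. If $\eta^2s/2<1$, then $Q$ has only $O(\eta^{-4})$ integer points. Hence $O(\eta^{-4})$ classes contain special vertices. Both endpoints of an edge with home $Q$ are special.

Let $C$ be a class that meets $G_Q$ and has no special vertex. Then $C$ has a vertex in $Q$. Moreover, every edge at a vertex $u\in C\cap Q$ has level less than $j$ and lies inside $Q$. We claim that a vertex $w$ related to $u$ by one of the rules also lies in $Q$.

For (R1), the common square is smaller than $Q$ and so is contained in it. For (R2), the edge lies inside $Q$. For (R3), the side in question passes through the interior of $Q$, so it belongs to a smaller square contained in $Q$. The edge at $w$ then meets $Q$ and has level less than $j$. If $w$ were outside $Q$, it would be special.

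Thus $C\subseteq Q$, and every edge that meets $C$ belongs to $G_Q$. ♦

### 3.3. Short descriptions of the flows

A distribution on an interval is easy to describe if it is nearly uniform, and also if it is concentrated. Each scale at which it is far from uniform makes it more concentrated at the finer scales. The next inequality turns this into a bound on the number of difficult scales. Its proof uses a square-root potential of the kind that goes back to Kakutani (1948).

A dyadic subinterval of an interval $J$ has *depth* $r$ if its length is $2^{-r}|J|$. Let $I^-$ and $I^+$ be the halves of $I$, and put $D_I(\nu)=\nu(I^-)-\nu(I^+)$.

**Proposition 5.** *Let $\nu_0\ge\nu_1\ge\dots\ge\nu_{H-1}\ge0$ be finite measures on $J$. For every integer $t\ge1$,*

$$\sum_{r=0}^{H-1}\ \sum_{\Phi\text{ of depth }r}\ \sum_{I\subseteq\Phi\text{ of depth }r+t}\min\{|D_I(\nu_r)|,\,2^{-t}\nu_r(\Phi)\}\le\big(9Ht^{-1/6}+11t\big)\,\nu_0(J).$$

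**Proof.** Divide the values of $r$ into blocks of $t$ consecutive values, padding with zero measures. In each block, replace every measure by the smallest one, $\nu$. This lowers the term for $r$ by at most $2(\nu_r-\nu)(J)$. By monotonicity, the total decrease is at most $2t\nu_0(J)$. There are $\lceil H/t\rceil$ blocks, so it suffices to bound the contribution of each block by $9t^{5/6}\nu(J)$.

Normalize so that $|J|=\nu(J)=1$, and let the block be $b-t\le r<b$. On each interval $I$ of depth $r$, define

$$\rho_r=\nu(I)/|I|,\qquad \Delta_r=|D_I(\nu)|/\nu(I),$$

with $\Delta_r=0$ if $\nu(I)=0$. The term for $r$ equals $\int\min\{\Delta_{r+t}\rho_{r+t},\rho_r\}$. Let $S=\sum_{r=b-t}^{b-1}\rho_r$. Then $\int S=t$, and $S$ is constant on intervals of depth $b$. The block contributes at most

$$\sum_{r=b}^{b+t-1}\int\min\{\Delta_r\rho_r,S\}.$$

On the two halves of an interval of depth $r$, the function $\rho_{r+1}$ takes the values $\rho_r(1\pm\Delta_r)$. Also, $\frac12(\sqrt{1+\Delta}+\sqrt{1-\Delta})\le1-\Delta^2/8$. Hence, for $r\ge b$,

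$$\int\sqrt{S\rho_{r+1}}\le\int\sqrt{S\rho_r}\,\big(1-\Delta_r^2/8\big).$$

Telescoping and the Cauchy–Schwarz inequality give

$$\sum_{r\ge b}\int\Delta_r^2\sqrt{S\rho_r}\le8\int\sqrt{S\rho_b}\le8\sqrt t.$$

For any $\theta>0$, the cases $\Delta_r\le\theta$ and $\Delta_r>\theta$ show that

$$\min\{\Delta_r\rho_r,S\}\le\theta\rho_r+\theta^{-2}\Delta_r^2\sqrt{S\rho_r}.$$

The block therefore contributes at most $\theta t+8\theta^{-2}\sqrt t$. Take $\theta=t^{-1/6}$. ♦

Let $N=\max\{n,B,N_0\}$, where $N_0$ is a large constant to be chosen in terms of $q$ and $\gamma$. Let $M=2^k$ satisfy

$$\frac{\log N}{2q}<M\le\frac{\log N}{q}.\tag{2}$$

In particular, $h=O(qM)$.

Let $Q$ be a square of level $j$. Take the traversals in $x_i^*$ of edges of level at most $j$, and clip them to $Q$. Let $\sigma^*_{Q,i}$ be the sum of $\delta_v-\delta_u$ over the clipped segments $u\to v$.

We approximate these measures by rounding Haar coefficients, a standard coding method (see Cohen et al., 2001). Proposition 5 supplies the factor $k^{-1/12}$ in the error bound.

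**Proposition 6.** *Without knowing $x^*$, we can compute for each square $Q$ a set $\mathcal F_Q$ of at most $2^{O(M)}(\log N)^{O_\eta(1)}$ measures of total mass zero such that, for every color $i$,*

$$\mathbb E\sum_Q\min_{\sigma\in\mathcal F_Q}\|\sigma-\sigma^*_{Q,i}\|=O\big(\eta+qk^{-1/12}\big)B.$$

**Proof.** Let $Q$ have level $j$ and side $s$. The measure $\sigma^*_{Q,i}$ has nine parts: one on the vertices inside $Q$, and the entries and the exits on each of the four sides. We approximate each part separately. We then add the approximations with their signs, and restore total mass zero at a fixed corner of $Q$. This correction is linear, so the errors add up. Moving a unit of mass causes an error of at most the distance moved, and adding or deleting a unit causes an error of at most $\sqrt2s$. The set $\mathcal F_Q$ consists of all combinations of the approximations counted below.

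*The vertices.* Since $\partial x_i^*=\zeta_i$, this part is a sum of $n_Q$ signed unit masses. Here $n_Q$ counts the ends in $Q$ of the $m_i$ walks and of the traversals of level greater than $j$. By (1),

$$\sum_Q s\,n_Q\le\sum_{\text{traversals with }j(e)\ge1}2\cdot2^{j(e)}+O(m_iU)=O(B/\eta).$$

Move these masses to a lattice of mesh $\eta^2s$. Round each nonzero net mass towards zero to a signed power of $1+\eta^2$. There are $(\log N)^{O_\eta(1)}$ possible results. The error is $O(\eta^2sn_Q)$, which sums to $O(\eta B)$.

*One side.* Let $\nu$ count the crossings of a side $\Phi$ in one direction, and let $v=\nu(\Phi)=O(B)$. If $v=0$, use the zero measure. Otherwise, move every crossing to the midpoint of its subinterval of $\Phi$ of depth $2k$. The resulting measure is

$$v\lambda_\Phi+\sum_{I\text{ of depth}<2k}\tfrac12D_I(\nu)\,(\lambda_{I^-}-\lambda_{I^+}),$$

where $\lambda_I$ is the uniform probability measure on the midpoints lying in $I$.

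Round $v$ up to a power $\tilde v$ of $1+M^{-2}$, and put $\tau=s\tilde v/M^2$. Round each $|I|D_I(\nu)$ towards zero to a multiple $z_I\tau$ of $\tau$. Since $\|\lambda_{I^-}-\lambda_{I^+}\|\le|I|/2$, the error is at most

$$O(sv/M^2)+\sum_{t<2k}E_t,\qquad\text{where } E_t=\sum_{I\text{ of depth }t}\min\{|I|\,|D_I(\nu)|,\tau\}.$$

At depth $t$ there are $2^t$ integers $z_I$, and $\sum_I|z_I|\le2^{2k-t}$. The logarithm of the number of possibilities is at most

$$\log\binom{2^{t+1}+2^{2k-t}}{2^{t+1}}=O\big(M2^{-|t-k|}(1+|t-k|)\big).$$

Summing over $t$ gives $O(M)$. There are $O(M^2\log N)$ choices of $\tilde v$, so the bound on $|\mathcal F_Q|$ follows.

Since $|I|=2^{-t}s$ and $\tau\le2sv/M^2$, we also have

$$E_t\le\frac{2s}{M}\min\Big\{2^{-|t-k|}v,\ \ 2^{|t-k|}\sum_{I\text{ of depth }t}\min\{|D_I(\nu)|,2^{-t}v\}\Big\}.\tag{3}$$

*Summing over the sides.* Fix a vertical grid line, a direction of crossing and the shift $u_2$. Let $J$ be the part of the line inside the root. For $r=0,\dots,h$, let $\nu_r$ count the crossings by traversals in $x_i^*$ of level at most $h-r$. These measures decrease with $r$ and do not depend on $u_1$.

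The subintervals of $J$ of depth $r$ have length $s=2^{h-r}$. They are sides of squares with probability at most $1/s$, and then each is a side of two squares. This probability cancels the factor $s$ in (3). By Proposition 5, the expected error on this line is at most a constant times

$$\nu_0(J)\Big(\frac h{M^2}+\frac1M\sum_{t<2k}\min\big\{2^{-|t-k|}h,\ 2^{|t-k|}(ht^{-1/6}+t)\big\}\Big).$$

Use the second term of the minimum when $|t-k|\le\frac1{12}\log k$, and the first otherwise. As $h=O(qM)$, the result is $O(qk^{-1/12})\nu_0(J)$. Horizontal lines are treated in the same way. Over all lines, the masses $\nu_0(J)$ sum to $O(B)$. ♦

### 3.4. The dynamic programming algorithm

Many edges may have the same home, so we first reduce the choices for them.

**Proposition 7.** *For each square $Q$, we can list $(\log N)^{O_{q,\eta}(1)}$ assignments on the edges with home $Q$, in time $f(q,\eta)N^{O(1)}$, with the following property. For every assignment $x$ on these edges there is a listed $\tilde x$ such that, for all $i$, the supports of $x_i$ and $\tilde x_i$ join the same pairs of classes, and*

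$$c(\tilde x_i)\le(1+\eta)c(x_i),\qquad\|\partial\tilde x_i-\partial x_i\|=O(\eta)\,c(x_i).$$

**Proof.** Let $s$ be the side of $Q$, and take a lattice of mesh $\eta^2s$. The *kind* of a traversal consists of the classes and lattice cells of its tail and head. These ends lie within distance $s$ of $Q$, so Proposition 4 leaves $O_\eta(1)$ kinds.

The *signature* of an assignment lists, for each color, its cost and its number of traversals of each kind. Every nonzero entry lies between $1$ and $N^{O(1)}$. A signature is a sum of independent choices: one for each required edge, and one for each spanner edge, color and direction.

Combine these choices along a balanced binary tree with $r=O(\log N)$ levels. At each node, keep one assignment for each cell of the geometric grid of ratio $(1+\eta)^{1/r}$ in the space of signatures, treating zero as a separate value. The lists have the stated size. Every signature is approximated within a factor $1+\eta$ in each entry, which gives the claims on supports and costs.

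For the last claim, pair off traversals of the same color and kind. Each pair contributes $O(\eta^2s)$ to the norm. The unpaired traversals number at most an $\eta$ fraction of their kind, and lengths within a kind differ by $O(\eta^2s)$. By (1), the total is $O(\eta)c(x_i)$. At level $0$ all the edges are loops and the norm is zero. ♦

**Proof of Theorem 2.** We prove $(\ast)$. The following algorithm is run for each of the $U^2$ shifts.

*Tables.* Let $X_Q$ be the set of classes that contain a terminal or meet both $G_Q$ and $G\setminus G_Q$. An entry in the table of $Q$ consists of an assignment $x$ on $G_Q$ and a *key*. For each color $i$, the key contains:

- a measure $\sigma_i\in\mathcal F_Q$;
- a *charge* $g_i\le10B$ of the form $\eta N^{-2}(1+\eta/(h+1))^r$, with $r$ a nonnegative integer;
- the classes of $X_Q$ met by $x_i$, partitioned according to the components of its support after contracting all classes.

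To build an entry, choose one entry for each child $Q'$ of $Q$, if there are children. Choose also an assignment $\tilde x$ from Proposition 7 and measures $\sigma_i\in\mathcal F_Q$. The charge $g_i$ is obtained by rounding up

$$\sum_{Q'}g_{Q',i}+c(\tilde x_i)+\Big\|\sigma_i-\sum_{Q'}\sigma_{Q',i}-\partial\tilde x_i\Big\|.\tag{4}$$

Discard the entry if a charge exceeds $10B$, or if a component of some color contains no class of $X_Q$. Keep one entry per key.

If a class meets $G_{Q'}$ and either belongs to $X_Q$ or meets an edge outside $G_{Q'}$, then it belongs to $X_{Q'}$. Hence the new key and the decision to discard depend on the children only through their keys. Keeping one entry per key therefore loses nothing.

At the root, take every entry whose key shows that each contracted support, together with its two terminals, is connected. By induction and the triangle inequality, $g_i\ge c(x_i)+\|\partial x_i-\sigma_i\|$. Proposition 3 then gives a routing with costs at most

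$$g_i+\|\sigma_i-\zeta_i\|+2|W|.\tag{5}$$

We output all these routings.

*Running time.* A table has at most $2^{O(qM)}(\log N)^{O_{q,\eta}(1)}$ keys. By (2), this is at most $f(q,\eta)N^{O(1)}$. Each step combines four tables, and there are $O(N^2)$ squares and $O(N^2)$ shifts. The total time is thus $f(q,\eta)N^{O(1)}$.

*Quality.* At each square $Q$, choose the listed assignment that approximates $x^*$ on the edges with home $Q$. Choose also the measures of $\mathcal F_Q$ nearest to the $\sigma^*_{Q,i}$. The contracted supports are those of $x^*$, so all the connectivity tests are passed.

Let $Q$ have level $j$. The measure $\sigma^*_{Q,i}-\sum_{Q'}\sigma^*_{Q',i}$ comes from the traversals of level exactly $j$, clipped to $Q$. It differs from the imbalance of $x_i^*$ on the edges with home $Q$ only through cut edges. Over all $Q$, the norms of these differences sum to at most $2Y_i$, where $Y_i$ is the length of the traversals of cut edges in $x_i^*$. We have $\mathbb EY_i=O(\eta B)$.

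Let $Z_i$ be the sum in Proposition 6. Rounding the charges costs a factor of at most $e^\eta$ and an additive $O(\eta)$. Adding (4) over all squares shows that (5) is at most

$$c(x_i^*)+O\big(\eta B+Y_i+Z_i+|W|\big).$$

The expected sum of these errors over all colors is $O_{q,\gamma}(\eta+k^{-1/12})B$. Choose $\eta$ small enough, and $N_0$ (hence $k$) large enough, to make this at most $\gamma B/2$. For some shift, every color then has cost at most $C_i+\gamma B$. Charges only increase towards the root, so none of those used exceeds $10B$. ♦

## 4. Approximation scheme for the MM-MT-LARP

We may assume that $1/\varepsilon$ is an integer and at least $100$. Let $n=|E_R|+|\mathcal D|$. Fix a target makespan $T>0$, and scale so that $\min\{L,T\}=1$. Then $T\ge1$, and every flight in a solution of makespan at most $T$ costs at most $1$. Delete the launching points with $2c_{0d}>T$.

### 4.1. Instances in a bounded region

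**Proposition 8.** *Suppose that all the points lie in a square of side $20/\varepsilon$, and that each launching point is labeled inner or border. Suppose that some solution of makespan at most $T$ uses at most $p$ inner and $p'$ border points. Then in time $f(\varepsilon)|I|^{O(1)}$ we can find a solution with the same bounds $p,p'$, one truck per point, flights of cost at most $1+17\varepsilon$ and makespan at most $(1+68\varepsilon)T$.*

**Proof.** Call the assumed solution the *reference*. Delete its flights that service nothing, and merge two flights of a truck whenever their total cost is at most $1$. It now has at most $n$ flights, and at most $2T+1\le3T$ per truck.

*Flight plans.* Put $\beta=\varepsilon^2$. An edge is *large* if $c_e>\beta$, and *small* otherwise. Take a grid of mesh $\beta^2$ on the square, and let $\hat u$ be the grid point nearest to $u$.

A *stop* is a triple $(a,b,\kappa)$, marked large or small. Here $a,b$ are grid points, and $\kappa\le2$ is a multiple of $\beta^2$ with $\kappa\ge|a-b|$. Small stops have $\kappa\le5\beta$.

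A *plan* consists of a grid point, its *base*, and a sequence of at most $3/\beta$ stops. Its *nominal cost* is the sum of the values $\kappa$ and of the straight moves from the base to the first stop, between consecutive stops, and back to the base. We consider only plans of nominal cost at most $1+17\beta$. Their number $\Pi$ depends only on $\varepsilon$.

Each reference flight defines a plan as follows. Every large service forms one part. For each integer $r$, the small services that start at a time in $[r\beta,(r+1)\beta)$, if any, form one part together with the deadheads between them. No large service can separate them, and this part costs at most $2\beta$. There are at most $3/\beta$ parts.

A part from $u$ to $v$ of cost $c$ gives the stop $(\hat u,\hat v,\kappa)$, where $\kappa$ is $c+2\beta^2$ rounded up to a multiple of $\beta^2$. The nominal cost exceeds the cost of the flight by at most $17\beta$. Let $m_\pi^*$ be the number of reference flights with plan $\pi$.

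*Small edges.* Guess integers $\tilde m_\pi$ with $m_\pi^*\le\tilde m_\pi\le(1+\varepsilon)m_\pi^*$. It suffices to try $0$ and the numbers $\lfloor(1+\varepsilon)^r\rfloor\le2n$, so there are $(\log n)^{O_\varepsilon(1)}$ guesses.

Create one color for each occurrence of a small stop $(a,b,\kappa)$ in each plan $\pi$ with $\tilde m_\pi>0$. It has $\tilde m_\pi$ walks from $a$ to $b$ and budget $\tilde m_\pi\kappa$. Its permitted edges are the small edges with both ends within $5\beta$ of $a$.

For the right guess, the reference parts and $\tilde m_\pi-m_\pi^*$ straight walks per color give a routing of the small edges within these budgets. Scale by $\varepsilon/40$ and apply Theorem 2 with $\gamma=\beta^2\varepsilon/40$. We obtain a routing in which each color costs at most $\tilde m_\pi(\kappa+\beta^2)$. A guess for which this fails is rejected.

*Large edges and trucks.* We use a configuration program, as in Alon et al. (1998). A large edge *fits* a large stop $(a,b,\kappa)$ if some walk from $a$ to $b$ of cost at most $\kappa$ services it. For each set $S$ of large stops, let $n_S$ be the number of large edges that fit exactly the stops in $S$. Let $o_{s\pi}$ be the number of occurrences of stop $s$ in plan $\pi$.

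The *type* of a launching point $d$ consists of its label, the point $\hat d$, and its budget $T-2c_{0d}$ rounded up to a multiple of $\varepsilon T$. Let $n_g$ be the number of points of type $g$, and put $\omega=\max\{1,\lfloor\varepsilon T/\Pi\rfloor\}$.

A *roster* for a type is a vector $r=(r_\pi)$ of nonnegative multiples of $\omega$, supported on plans with base $\hat d$. It must satisfy $\sum_\pi r_\pi\le4T$, and its total nominal cost may exceed the rounded budget by at most $3\varepsilon T$. Since $r_\pi/\omega\le8\Pi/\varepsilon$, the number of rosters is bounded in terms of $\varepsilon$.

Consider the following system in nonnegative integers $m_\pi$, $w_{Ss}$ and $y_{gr}$:

$$\tilde m_\pi/(1+\varepsilon)\le m_\pi\le\tilde m_\pi\quad\forall\pi,\tag{6}$$

$$\sum_{s\in S}w_{Ss}=n_S\quad\forall S,\qquad\sum_{S\ni s}w_{Ss}\le\sum_\pi o_{s\pi}m_\pi\quad\forall s,\tag{7}$$

$$\sum_{g,r}r_\pi y_{gr}\ge m_\pi\quad\forall\pi,\qquad\sum_r y_{gr}\le n_g\quad\forall g,\tag{8}$$

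$$\sum_{g\text{ inner}}\sum_r y_{gr}\le p,\qquad\sum_{g\text{ border}}\sum_r y_{gr}\le p'.\tag{9}$$

Constraints (6) choose the number of flights of each plan, and (7) place the large edges in them. Constraints (8) give the flights to trucks, and (9) limit the number of trucks.

For the right guess, the system is feasible with $m_\pi=m_\pi^*$. Indeed, rounding the plan counts of a reference truck up to multiples of $\omega$ adds at most $\varepsilon T$ flights. The nominal cost then exceeds the budget by at most $51\beta T+2\varepsilon T\le3\varepsilon T$, so we obtain a roster. The number of variables is bounded in terms of $\varepsilon$, and we solve the system with Lenstra's algorithm.

*Building the flights.* So far only the total cost of each color is bounded, and individual walks may be long. Fix a plan $\pi$ with $m=m_\pi>0$, and one of its small stops $(a,b,\kappa)$. After straightening deadheads, all the vertices of its walks lie within $5\beta$ of $a$. Every step therefore costs at most $10\beta$.

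Follow each walk. Whenever a step brings the cost since the last cut to at least $\varepsilon$, insert a round trip to $a$ and cut there. This multiplies the total cost by at most $1+10\varepsilon$. We obtain closed walks at $a$, and $\tilde m_\pi$ walks from $a$ to $b$. Close $\tilde m_\pi-m\le\varepsilon m$ of the latter by returning to $a$. Every piece now costs at most $2\varepsilon$, and their total is at most

$$(1+10\varepsilon)(1+\varepsilon)m(\kappa+\beta^2)+\varepsilon m\kappa\le(1+13\varepsilon)m(\kappa+\beta^2).$$

Distribute the pieces among the $m$ flights, one stop at a time. Give each flight one open piece, with the more expensive pieces going to the less loaded flights. Then give each closed piece in turn to a least loaded flight. Both operations keep any two loads within $2\varepsilon$ of each other. Each flight thus receives at most $(1+13\varepsilon)\sum(\kappa+\beta^2)+2\varepsilon$, where the sum is over the small stops of $\pi$.

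Fill the large stops according to $w$, deadheading those left empty. Give the flights to trucks according to $y$, and connect each base to its launching point. Every flight exceeds its nominal cost by at most $16\varepsilon$, so it costs at most $1+17\varepsilon$. The time of a truck is at most $T+\varepsilon T+3\varepsilon T+4T\cdot16\varepsilon=(1+68\varepsilon)T$. ♦

### 4.2. General instances

**Proof of Theorem 1.** We use the shifting method of Hochbaum and Maass (1985). For each integer $t$ with $0\le t<16/\varepsilon$, draw the horizontal and vertical lines at coordinates congruent to $t$ modulo $16/\varepsilon$. They divide the plane into *districts*. Give each required edge to a district containing one of its endpoints.

Label a launching point *border* if it is within $1/2$ of a line, and *inner* otherwise. The *candidates* of a district are the launching points within $1/2$ of it. An inner point is a candidate of one district, and a border point of at most four.

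Suppose that $T\ge T^*$, and take an optimal solution. Each launching point is border for at most four values of $t$. So for some $t$, this solution uses at most $\varepsilon P/4$ border points. Its flights stay within $1/2$ of their launching points. By deadheading the edges of other districts, we obtain for each district $Z$ a solution that uses only its candidates, say $p_Z$ inner and $p'_Z$ border points. These numbers satisfy

$$\sum_Zp_Z\le P,\qquad\sum_Zp'_Z\le\lfloor\varepsilon P\rfloor.\tag{10}$$

The instance of a district fits in a square of side $20/\varepsilon$. Run Proposition 8 for every $t$, every district that has edges, and all $p,p'\le n$. A dynamic program over the two partial sums then selects one successful pair per district satisfying (10). The trucks at inner points go to different points, and those at border points are declared auxiliary. This procedure succeeds for every $T\ge T^*$.

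If $\mathcal D$ has diameter at most $\min\{L,T^*\}/\varepsilon$, then for $T\ge T^*$ the whole instance fits in one such square. In this case we use Proposition 8 alone, with all points inner and $p=P$.

The case $T^*=0$ is trivial. Otherwise $|\log T^*|$ is polynomially bounded in $|I|$. Try the powers of $1+\varepsilon$ in that range, and keep the smallest $T$ that succeeds. The makespan is at most $(1+\varepsilon)(1+68\varepsilon)T^*$, and the flights cost at most $(1+17\varepsilon)L$. Rescaling $\varepsilon$ completes the proof. ♦

## 5. Approximation scheme for the MM-MT-dLARP

In the continuous problem, a flight may service any finite number of portions of the lines. As in Corberán et al. (2025), the lines are given as polygonal chains, and the service cost $c_e\ge|e|$ of a segment is spread uniformly along it.

We assume that the segments have positive length, that their endpoints have integer coordinates in $[0,\Lambda]$, and that no two share more than one point. Let $n$ be an upper bound on the number of segments, on $|\mathcal D|$ and on $\sum_ec_e/L$. The last quantity is at most the number of flights in any solution.

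**Proposition 9.** *Under these assumptions, divide every segment into $R=\lceil800n^3\Lambda^3/\varepsilon^2\rceil$ equal required edges. If the continuous instance has a solution of makespan $T$, then the resulting MM-MT-LARP instance with range $(1+\varepsilon)L$ has a solution of makespan at most $(1+3\varepsilon)T$.*

**Proof.** Let $\ell=\min\{L,T\}$. We may assume that no portion is serviced twice and, after merging flights, that each truck has at most $3T/\ell$ flights. It suffices to increase the cost of each flight by at most $\varepsilon\ell$.

The total service cost is at most $n\ell$. Hence each new edge costs at most $\mu=n\ell/R$ and has length at most $\lambda=\min\{\mu,\sqrt2\Lambda/R\}$.

Put $\alpha=\varepsilon/(32n^3\Lambda^2)$. The points of one segment within distance $\alpha$ of another form an interval of length at most $4\alpha\Lambda^2$. Indeed, if the segments are not parallel, the sine of their angle is at least $1/(2\Lambda^2)$. If they lie on different parallel lines, they are at least $1/(\sqrt2\Lambda)$ apart. If they are collinear, they share at most an endpoint.

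Call the new edges that meet these intervals *critical*. They form at most $n^2$ runs of consecutive edges. As every segment has length at least $1$, their total service cost is at most $\varepsilon\ell/8+2n^2\mu$.

Give each run to a flight that services one of its points, by means of a detour that services the whole run and returns. Turn all other service of critical edges into deadheading, and straighten the deadheads. Each flight grows by at most $\varepsilon\ell/4+4n^2\mu$, so it costs at most $2\ell$.

A *visit* is a maximal sequence of consecutive services on one segment. A deadhead between two visits is longer than $\alpha$ unless it joins two critical runs. A flight therefore makes at most $1+n^2+2\ell/\alpha$ visits.

For each visit, extend the interval it spans to the nearest subdivision points outside it. Replace the visit by a move to one end of this interval, a straight pass to the other end, and a move to the original exit point. Take the ends in the order in which the visit reached its two extremes. The length grows by at most $4\lambda$. Now each flight passes over the whole of every edge that it serviced in part.

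The cost of a flight is its length plus its shares of the surcharges $c_e-|e|$ of the new edges. These shares form a fractional assignment of edges to flights. Round it by the result of Shmoys and Tardos, and service each edge during a pass of the flight that receives it. This adds at most $\mu$ per flight. The total increase is at most

$$\varepsilon\ell/4+4n^2\mu+4\lambda(1+n^2+2\ell/\alpha)+\mu\le\varepsilon\ell.\quad ♦$$

**Theorem 3.** *Let a feasible MM-MT-dLARP instance satisfy the assumptions of this section. Then an $\varepsilon$-relaxed solution with makespan at most $1+\varepsilon$ times the continuous optimum can be found deterministically in time $f(\varepsilon)(|I|+n+\Lambda)^{O(1)}$.*

**Proof.** The subdivision in Proposition 9 does not depend on the solution. Hence the optimum of the discrete instance with range $(1+\varepsilon)L$ is at most $1+3\varepsilon$ times the infimum of the continuous makespans. Apply Theorem 1 to this instance. Its output is also a relaxed solution of the continuous instance, and rescaling $\varepsilon$ gives the result. ♦

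## 6. Conclusions

In the plane, the location, routing and load balancing decisions of the MM-MT-LARP can be made jointly to within any fixed accuracy, in time bounded by a polynomial of fixed degree. No limit on the number of flights has to be imposed. The price is an arbitrarily small relative increase in range and fleet, and neither increase can be avoided unless $\mathsf P=\mathsf{NP}$. For non-overlapping segments with integer coordinates, a uniform subdivision carries the guarantee over to the continuous problem.

The running time in Theorem 3 is polynomial in the largest coordinate rather than in its logarithm, and we have not removed this dependence. Proposition 6 uses the fact that the sides of a square are one-dimensional, so our proof does not cover flights in space. Finally, making the method useful in practice would require a far smaller dependence on $\varepsilon$.
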